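# Fixed Confidence Combinatorial Pure Exploration in the Bayesian Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence combinatorial pure exploration under a prior. A learner samples $k$ Gaussian arms and must return the exactly best member of an arbitrary family of subsets, with prior-averaged error at most $\delta$. We allow any prior that is a Gaussian perturbation of some distribution. At a fixed ratio of noise to perturbation, we show that the optimal expected number of samples is $\Theta(L^2/\delta)$ up to an additive $\tilde O(km)$, where $L$ measures the prior density of ties and $m$ is the Hamming diameter of the family. The leading constants are universal, even for exponentially large families. Under the standard Gaussian prior with unit noise, $L$ is exactly the Gaussian width of the family. The upper bound is attained by a successive accept-reject rule that uses a linear optimization oracle and needs the prior only to set its budget. We also show that the additive term cannot be improved in general, apart from logarithmic factors.

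## 1 Introduction

In pure exploration, a learner takes noisy measurements of several options, called arms, and then makes one decision. In best arm identification (BAI), the decision is a single arm. Often it is instead a set of arms with some structure, such as a route, an assignment or a spanning tree. Finding the feasible set with the largest total mean is called combinatorial pure exploration (Chen et al., 2014).

The usual fixed-confidence requirement is an error of at most $\delta$ on every instance. Jang, Komiyama and Yamazaki (2024) showed that, in BAI with a Gaussian prior, this requirement makes the average number of samples infinite. They proposed to average the error over the prior as well. The cost then becomes $L(\mathbf H)^2/\delta$ up to a logarithm, where $L(\mathbf H)$ is the density at zero of the gap between the two best arms under the prior $\mathbf H$. Exact identification is therefore affordable without an indifference zone.

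That theory describes a few candidates, two of which occasionally come close. It does not say what happens when there are exponentially many.

**Example 1 (Assignment).** A platform must match $n$ workers to $n$ tasks, and it can measure the quality of any pair with noise. There are $n^2$ arms and $n!$ candidate answers. Two nearly tied assignments may differ in four arms or in $2n$ arms. For standard Gaussian qualities and noise, our results show that finding the best assignment takes $\Theta(n^2\log n/\delta)$ samples whenever $\delta\le 1/(n\log^3 n)$.

We solve the problem for every family of feasible sets. Our contributions are the following.

- **First,** we identify the quantity that governs the sample complexity (Section 2). It extends $L(\mathbf H)$, and under the standard Gaussian prior it equals the Gaussian width of the family.
- **Second,** we prove a non-asymptotic lower bound with leading term $L(\mathbf H)^2/\delta$ for all adaptive algorithms. We also construct families that need $\tilde\Omega(km)$ samples at constant error (Section 4).
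- **Third,** we give an oracle-efficient algorithm that uses $O(L(\mathbf H)^2/\delta)+\tilde O(km)$ samples in expectation (Section 5). Its analysis takes no union bound over feasible sets.

In particular, under the standard Gaussian prior, every combinatorial family has sample complexity $\Theta(\text{width}^2/\delta)$ once $\delta\le c/(k\log^4(ek))$. This range is optimal up to logarithms (Section 6).

### 1.1 Related work

**Bayesian fixed confidence.** The bounds of Jang et al. (2024) for BAI differ by a logarithm and by the ratio of the largest to the smallest reward variance. Huang, Hou and Tan (2026) removed the logarithm for equal variances and added abstention. Russo and Pacchiano (2026) found the rate in $\delta$ for dependent priors and exponential families. Both papers concern BAI, and their upper bounds have constants that depend on the number of arms. Our confidence radius shrinks as the budget is used. This idea appears in Lai (1988) and in both of these papers.

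**Frequentist combinatorial exploration.** The accept-reject structure of our algorithm and the arm gaps it uses are due to Chen et al. (2014). Chen et al. (2017) matched the change-of-measure lower bound up to, essentially, the logarithm of the number of feasible sets, and showed that such a factor is sometimes necessary. Katz-Samuels et al. (2020) replaced that union bound by an instance-dependent Gaussian width. Their upper bound has an extra logarithmic gap factor, and their width lower bound is for the non-interactive maximum likelihood rule. The width in our bounds depends only on the family, and our lower bound covers every algorithm.

**Techniques.** Our priors are those of smoothed analysis (Spielman and Teng, 2004). Our volume lemma builds on the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009) and on a monotonicity argument from multiple testing (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). The identity behind Lemma 1 is familiar from perturbed-leader algorithms (Abernethy et al., 2014). The proof of Theorem 4 is related to the information inequality of Wolfowitz (1947) and the influence bound of O'Donnell and Servedio (2007). Theorem 6 uses a resampling argument in the style of O'Donnell et al. (2005).

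## 2 Problem setup

There are $k$ arms with unknown means $\mu\in\mathbb R^k$ and a known family $\mathcal Z\subseteq\{0,1\}^k$ of at least two *solutions*. The target is
$$z^*=\arg\max_{z\in\mathcal Z}\langle z,\mu\rangle .$$
BAI is the case where $\mathcal Z$ consists of the standard basis vectors.

At time $t$ the learner pulls an arm $I_t$ and observes $X_t\sim N(\mu_{I_t},\sigma_{I_t}^2)$. The variances are known. Let $\mathcal F_t$ be generated by the first $t$ observations and an independent random seed. An algorithm $\pi$ consists of a predictable sampling rule, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable answer $J\in\mathcal Z$.

The means are drawn from a **smoothed prior** $\mathbf H$, which means
$$\mu=\nu+\xi g,\qquad g\sim N(0,I_k),$$
where $\xi>0$ is known and $\nu$ is an arbitrary random vector independent of $g$. This includes every nondegenerate Gaussian prior, correlated or not, and every finite mixture of them. The optimum $z^*$ is almost surely unique.

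A prior that is smoothed at level $\xi$ is also smoothed at every lower level. After lowering $\xi$ and rescaling, we may therefore assume
$$\xi=1,\qquad 1\le\sigma_i\le\kappa:=\max_j\sigma_j .$$
Probabilities and expectations include the draw of $\nu$ and $g$.

**Definition 1 (Bayesian $\delta$-correctness; Jang et al., 2024).** Let $\mathrm{PoE}(\pi;\mathbf H)=\mathbb P(J\ne z^*)$. An algorithm is Bayesian $(\mathbf H,\delta)$-correct if $\mathrm{PoE}(\pi;\mathbf H)\le\delta$. We write $N(\delta)$ for the infimum of $\mathbb E[\tau]$ over these algorithms.

**Terminology.** The letters $c,C$ denote positive universal constants that may change between occurrences. Let $m=\max_{z,z'\in\mathcal Z}\|z-z'\|_1$, and let $\sigma g=(\sigma_ig_i)_i$. The Gaussian width and its weighted version are
$$w(\mathcal Z)=\mathbb E\max_{z\in\mathcal Z}\langle z,g\rangle,\qquad w_\sigma=\mathbb E\max_{z\in\mathcal Z}\langle z,\sigma g\rangle .$$
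For $u$ in the convex hull of $\mathcal Z$, put $\mathrm{gap}(u)=\langle z^*-u,\mu\rangle$. The gap of arm $i$ is
$$\Delta_i=\min\{\mathrm{gap}(z):z\in\mathcal Z,\ z_i\ne z_i^*\},$$
with $\min\emptyset=\infty$.

**Definition 2.** Let
$$L(\mathbf H)=\sum_{i=1}^k\sigma_iL_i(\mathbf H),\qquad L_i(\mathbf H)=\lim_{x\downarrow0}\frac{\mathbb P(\Delta_i\le x)}{2x}.$$

We usually write $L$ for $L(\mathbf H)$. It is unchanged when rewards are rescaled. In BAI with unit variances, it is the constant of Jang et al. (2024).

**Lemma 1 (Width identity).** The limits above exist, and
$$L=\mathbb E\langle z^*,\sigma g\rangle\le w_\sigma\le\kappa\min\{\sqrt{km},\ m\sqrt{2\log 2k}\}.$$
If $\mathbf H=N(0,I_k)$ and all $\sigma_i=1$, then $L=w(\mathcal Z)$.

The upper bound requires control of all gaps at all scales simultaneously.

**Lemma 2 (Volume lemma, informal).** The probability that $\sum_i\sigma_i\mathbf 1[\Delta_i\le x]>bx$ for some small $x$ is $O(L/b)$. After one group of arms with equal gaps is removed, a truncated version of $\sum_i\sigma_i/\Delta_i$ has second moment $\tilde O(\kappa^2km)$.

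Thus an expensive instance is typically caused by one near-tie, which may involve many arms. Appendix B proves Lemma 1 and the formal version of Lemma 2.

## 3 Limitation of arm-wise confidence intervals

A direct extension of elimination with early stopping keeps one confidence interval per arm. It stops when the intervals determine the answer or when a deadline arrives. This loses a polynomial factor even with two solutions.

### 3.1 Special case: two complementary solutions

Let $\mathcal Z=\{(0,\dots,0),(1,\dots,1)\}$, $\mathbf H=N(0,I_k)$, all $\sigma_i=1$, and $\delta=1/k$. Consider an algorithm that pulls every arm once per round and has a fixed deadline of $\bar n$ rounds. It stops at a round $n<\bar n$ only if the intervals of radius $n^{-1/2}$ around the empirical means determine the sign of $\sum_i\mu_i$.

**Proposition 3.** If such an algorithm is Bayesian $(\mathbf H,\delta)$-correct, then $\mathbb E[\tau]=\Omega(k^{5/2})$.

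*Proof.* Put $\theta=k^{-1/2}\sum_i\mu_i\sim N(0,1)$. A sufficient statistic for $\theta$ after $n$ rounds is $n\theta+B_n$, where $B_n$ is a standard Gaussian random walk. The Bayes error after $\bar n$ rounds is $\pi^{-1}\arctan(\bar n^{-1/2})$, so correctness requires $\bar n\ge k^2/16$ for $k\ge4$.

Stopping earlier requires $|n\theta+B_n|\ge\sqrt{kn}$. This fails for all $n\le k^2/16$ if $|\theta|\le k^{-1/2}$ and $|B_n|<\sqrt{kn}/2$ throughout. These two independent events have probabilities $\Omega(k^{-1/2})$ and at least $1-k^2e^{-k/8}$. ∎

Corollary 8 below gives $O(k^2\log^4k)$ for this problem. Using one interval per solution would repair the example, but in general it introduces a factor $\log|\mathcal Z|$. Section 5 avoids both losses.

## 4 Lower bound

**Theorem 4.** For every family, every smoothed prior and every $\delta\in(0,1)$,
$$\sqrt{N(\delta)}\ \ge\ \frac{L-\delta w_\sigma}{\sqrt\delta}-\|\sigma\|_2 .$$
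In particular, $N(\delta)\ge L^2/(2\delta)-4\kappa^2km$.

The proof uses the following lemma, which also drives the upper bound. At a given time, let $N_i$ be the number of pulls of arm $i$ so far, and define
$$S_i=\sum_{t:\,I_t=i}\frac{X_t-\mu_i}{\sigma_i},\qquad U_i=S_i-\sigma_ig_i .$$

**Lemma 5 (Score lemma).** The following hold for every algorithm.

1. Let $v\in\mathbb R^k$ be a function of $\mu$. Given $(\nu,\mu)$, the process $\langle v,S\rangle$ is a martingale whose increment at time $t$ is conditionally $N(0,v_{I_t}^2)$.
2. At an almost surely finite stopping time, given $\nu$ and the history, the $U_i$ are independent and $U_i\sim N(0,N_i+\sigma_i^2)$.

*Proof.* The first claim follows from the reward model. For the second, the sampling and stopping rules contribute no factor depending on $\mu$ to the likelihood. Given $\nu$, the posterior is therefore a product of Gaussians with precisions and means
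$$p_i=1+N_i/\sigma_i^2,\qquad \bar\mu_i=p_i^{-1}\Big(\nu_i+\sigma_i^{-2}\sum_{t:I_t=i}X_t\Big).$$
Finally, $U_i=\sigma_ip_i(\bar\mu_i-\mu_i)$. ∎

**Proof of Theorem 4.** Take a correct algorithm with $\mathbb E\tau<\infty$, and evaluate $S$ and $U$ at time $\tau$. Write $\tilde z=z-(\tfrac12,\dots,\tfrac12)$. By Lemma 5 and Wald's identities, $\langle\tilde z^*,S\rangle$ and $\langle\tilde J,U\rangle$ have mean zero, and
$$\mathbb E\langle\tilde z^*,S\rangle^2=\frac{\mathbb E\tau}4,\qquad \mathbb E\langle\tilde J,U\rangle^2=\frac{\mathbb E\tau+\|\sigma\|_2^2}4 .$$
Consider the identity
$$\langle J-z^*,U\rangle=\langle\tilde J,U\rangle-\langle\tilde z^*,S\rangle+\langle\tilde z^*,\sigma g\rangle. \tag{1}$$
By Lemma 1, the right side has mean $L$. The left side vanishes outside the event $\mathcal E=\{J\ne z^*\}$, which has probability at most $\delta$.

The last term of (1) is at most $G=\max_z\langle\tilde z,\sigma g\rangle$. This variable has mean $w_\sigma\ge0$ and, by Gaussian concentration, variance at most $\|\sigma\|_2^2/4$. Multiply (1) by $\mathbf 1_{\mathcal E}$, take expectations, and apply Cauchy–Schwarz to the first two terms and to $G-w_\sigma$:
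$$L\le\frac{\sqrt\delta}2\Big(\sqrt{\mathbb E\tau+\|\sigma\|_2^2}+\sqrt{\mathbb E\tau}+\|\sigma\|_2\Big)+\delta w_\sigma\le\sqrt\delta\big(\sqrt{\mathbb E\tau}+\|\sigma\|_2\big)+\delta w_\sigma .$$
This is the first claim. Both $w_\sigma$ and $\|\sigma\|_2$ are at most $\kappa\sqrt{km}$, so $L/\sqrt\delta\le\sqrt{N(\delta)}+2\kappa\sqrt{km}$. Squaring gives the second claim. ∎

The term $L^2/\delta$ is the cost of resolving near-ties. The learner must also find the arms involved in them, and this can cost much more.

**Theorem 6.** Let $k=hb$ for integers $b\ge4$ and $h\ge C\log^3k$. Let $\mathbf H=N(0,I_k)$ and all $\sigma_i=1$. There is a family with $h\le m\le2h$ and $L\le h$ for which
$$N(1/8)\ge c\,\frac{km}{\log^5k}.$$

The family is a random code. The proof is in Appendix C.

## 5 Main algorithm

The algorithm doubles its sample size in each phase. It accepts or rejects an arm permanently once the empirical gap of that arm exceeds a radius. Its only tuning parameter is a budget $T\ge1$. Define
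$$\Lambda=\log(eT),\qquad q_i=\lceil\sigma_i\rceil,\qquad q(A)=\sum_{i\in A}q_i,$$
$$n_0=\lceil1296\,\kappa m\Lambda^2\rceil,\qquad n_r=2^rn_0 .$$
If $\mathcal A_r$ is the active set in phase $r$, put
$$c_r=n_r\,q(\mathcal A_r),\qquad t_0=2\kappa kn_0,\qquad t_r=t_0+c_1+\dots+c_r .$$
Phase 0 takes $c_0\le t_0$ samples, and phase $r\ge1$ takes $c_r/2$. Hence $t_r$ bounds the number of samples through phase $r$. The radii are
$$\epsilon_0=\frac1{6\sqrt\Lambda},\qquad \epsilon_r=\frac{7\sqrt{t_r\beta_r}}{n_r}\quad\text{with}\quad\beta_r=\log\frac{eT}{c_r}\quad(r\ge1).$$

> **Algorithm 1: Successive Accept-Reject with Early Stopping**
>
> **Input:** budget $T$. If $t_0>T$, return any solution.
>
> Set $\mathcal A_0=[k]$ and $\mathcal Z_0=\mathcal Z$. For $r=0,1,2,\dots$:
>
> 1. Pull each $i\in\mathcal A_r$ until it has $q_in_r$ rewards. Let $\hat\mu$ be the empirical means.
> 2. Let $\hat z_r$ maximize $\langle z,\hat\mu\rangle$ over $\mathcal Z_r$.
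> 3. For $i\in\mathcal A_r$, let $\hat z_r^{(i)}$ be the empirically best solution in $\mathcal Z_r$ that differs from $\hat z_r$ at $i$. Set $\hat\Delta_i=\langle\hat z_r-\hat z_r^{(i)},\hat\mu\rangle$, or $\hat\Delta_i=\infty$ if there is no such solution.
> 4. Set $\mathcal A_{r+1}=\{i\in\mathcal A_r:\hat\Delta_i\le\epsilon_r\}$. Let $\mathcal Z_{r+1}$ consist of the solutions in $\mathcal Z_r$ that agree with $\hat z_r$ outside $\mathcal A_{r+1}$.
> 5. If $\mathcal A_{r+1}=\emptyset$ or $t_{r+1}>T$, return $\hat z_r$.

**Theorem 7.** Algorithm 1 always satisfies $\tau\le T$. For every family and every smoothed prior,
$$\mathbb E[\tau]+T\cdot\mathrm{PoE}(\pi;\mathbf H)\le C\big(L\sqrt T+\kappa^2km\log^4(eT)\big).$$

Appendix D gives the proof. Choosing the budget yields our main result.

**Corollary 8.** For every family, every smoothed prior and every $\delta\in(0,1)$,
$$\frac{L^2}{2\delta}-4\kappa^2km\ \le\ N(\delta)\ \le\ C\Big(\frac{L^2}\delta+\kappa^2km\log^4\frac{e\kappa k}\delta\Big).$$

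*Proof.* The lower bound is Theorem 4. Let $\lambda=\log(e\kappa k/\delta)$ and take $T=A(L^2/\delta^2+\kappa^2km\lambda^4/\delta)$ for a constant $A\ge1$. Since $L\le\kappa k$, we have $\Lambda\le C(1+\log A)\lambda$. The right side of Theorem 7 is then at most
$$C\big(A^{-1/2}+A^{-1}(1+\log A)^4\big)\,\delta T,$$
which is at most $\delta T$ for a large universal $A$. Hence $\mathrm{PoE}\le\delta$ and $\mathbb E\tau\le\delta T$. ∎

**Remark 1 (Unknown priors).** By Theorem 4, every algorithm has $\mathbb E\tau+T\cdot\mathrm{PoE}\ge L\sqrt{2T}-4\kappa^2km$. Up to the additive term, Algorithm 1 is thus within a universal factor of the optimum of this objective for all smoothed priors at once. Replacing $L$ by $w_\sigma$ in the choice of $T$ makes it $(\mathbf H,\delta)$-correct for all of them.

**Remark 2 (Computation).** Coordinates can be fixed by giving them large positive or negative weights. The algorithm therefore makes $O(k\Lambda)$ calls to a linear maximization oracle over $\mathcal Z$, and it samples in $O(\Lambda)$ batches.

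**Remark 3 (BAI).** For BAI, the leading terms in Corollary 8 match up to a universal constant. In particular, they have no gap depending on the number of arms or on the ratio of the variances.

**Proof sketch of Theorem 7.** The empirical optimum is selected from exponentially many solutions, so one expects its value to be strongly biased. Lemma 5 shows that this bias is small under the prior. For any solution $u$ chosen from the data,
$$\langle u-z^*,S\rangle=\langle u,U\rangle+\langle u,\sigma g\rangle-\langle z^*,S\rangle .$$
In the first term we condition on the data, which fixes $u$. In the last term we condition on $\mu$, which fixes $z^*$. Each is then a single Gaussian quantity of order $\sqrt t$ after $t$ samples. The middle term does not grow with $t$.

Applying this to $\hat z_r$ shows that $z^*$ survives. Applying it to an average of the challengers $\hat z_r^{(i)}$ shows that at least half of the remaining arms, by weight, have small true gaps. Two deviation bounds per phase are therefore enough. The volume lemma then bounds the total cost.

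## 6 Examples

Let $\mathbf H=N(0,I_k)$ and all $\sigma_i=1$, so that $L=w(\mathcal Z)$.

**Corollary 9.** For every family $\mathcal Z$ and every $\delta\le c/(k\log^4(ek))$,
$$\frac{w(\mathcal Z)^2}{4\delta}\le N(\delta)\le C\,\frac{w(\mathcal Z)^2}\delta .$$

*Proof.* Two solutions at distance $m$ give $w(\mathcal Z)^2\ge m/(2\pi)$. In the stated range, $4km\le w(\mathcal Z)^2/(4\delta)$ and $k\log^4(ek/\delta)\le C/\delta$. Apply Corollary 8. ∎

Theorem 6 with $h$ of order $\log^3k$ shows that this range cannot be enlarged by more than logarithmic factors. For a particular family, Corollary 8 is tight whenever $\delta\log^4(ek/\delta)\le c\,w(\mathcal Z)^2/(km)$. Table 1 lists some consequences.

**Table 1.** Sample complexity up to constants. The last column omits logarithmic factors.

| Family | $N(\delta)$ | Tight for $\delta$ below |
|---|---|---|
| Best arm | $\log k/\delta$ | $1/k$ |
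| Best $r$ arms, $r\le k/2$ | $r^2\log(k/r)/\delta$ | $r/k$ |
| All subsets (thresholding) | $k^2/\delta$ | $1$ |
| Matchings in a bounded-degree graph with $k$ edges | $k^2/\delta$ | $1$ |
| Assignments of $n$ workers | $n^2\log n/\delta$ | $1/n$ |
| Spanning trees or Hamiltonian cycles of $K_n$ | $n^2\log n/\delta$ | $1/n$ |
| Monotone paths across an $n\times n$ grid | $n^2/\delta$ | $1/n$ |
| Cuts of $K_n$ | $n^3/\delta$ | $1/n$ |

The widths used here are standard. Their upper bounds follow from $w(\mathcal Z)\le\sqrt{2m\log|\mathcal Z|}$, and their lower bounds follow from greedy choices.

## 7 Discussion and future works

We have determined the Bayesian sample complexity of exact combinatorial identification up to universal constants and an additive term that is nearly optimal in the worst case. At bounded noise, every family on $k$ arms can be solved with $O(k^2/\delta)+\tilde O(k^2)$ samples, however many solutions it has.

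Several questions remain. We have not found the exact leading constant, and the constants in Algorithm 1 were chosen for the proof and have not been tested in experiments. For a given family and a large $\delta$, the term $km$ can be loose. It would also be useful to treat non-Gaussian rewards and feedback on whole solutions.

## A Notation table

| Symbol | Definition |
|---|---|
| $\varphi$ | standard normal density |
| $\Lambda$, $\rho$ | $\log(eT)$ and $\Lambda^{-1/2}$ |
| $q_i$ | $\lceil\sigma_i\rceil$, so that $\sigma_i\le q_i\le2\sigma_i$ |
| $Q(x)$ | $\sum_iq_i\mathbf 1[\Delta_i\le x]$ |
| $Y$ | $\sup_{0<x\le\rho}Q(x)/x$ |
| $\psi(x)$ | $\min(1/x,T)\,\mathbf 1[x\le\rho]$ |
| cluster | a maximal set of arms with the same gap |
| $\mathcal C^*$ | a cluster $\mathcal C$ maximizing $y_{\mathcal C}=\sum_{i\in\mathcal C}q_i\psi(\Delta_i)$ |
| $R$ | $\sum_{i\notin\mathcal C^*}q_i\psi(\Delta_i)$ |

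We use three standard facts. See Boucheron et al. (2013) for the first two.

- **Gaussian concentration.** If $F$ is $a$-Lipschitz, then $\mathbb Ee^{s(F(g)-\mathbb EF(g))}\le e^{s^2a^2/2}$ for all real $s$, and $\operatorname{Var}F(g)\le a^2$.
- **Sudakov's inequality.** If $x_1,\dots,x_j$ have pairwise Euclidean distances at least $a$, then $\mathbb E\max_l\langle x_l,g\rangle\ge ca\sqrt{\log j}$.
- **Maximal inequality.** If a martingale $M$ starts at zero and has conditionally Gaussian increments of variance at most one, then $\mathbb P(\max_{t\le s}M_t\ge x)\le e^{-x^2/(2s)}$ for $x>0$.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A coordinate that is constant on $\mathcal Z$ contributes zero to both $L$ and $\mathbb E\langle z^*,\sigma g\rangle$. For any other coordinate, write
$$\max_{z:z_i=1}\langle z,\mu\rangle-\max_{z:z_i=0}\langle z,\mu\rangle=\mu_i-\alpha_i,$$
where $\alpha_i$ depends only on the other coordinates $\mu_{-i}$. Then $z_i^*=\mathbf 1[\mu_i>\alpha_i]$ and $\Delta_i=|\mu_i-\alpha_i|$. Conditioning on $(\nu,\mu_{-i})$ and using bounded convergence gives
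$$L_i=\mathbb E\varphi(\alpha_i-\nu_i)=\mathbb E\big[g_i\mathbf 1[g_i>\alpha_i-\nu_i]\big]=\mathbb E[z_i^*g_i].$$
Hence $L=\mathbb E\langle z^*,\sigma g\rangle\le w_\sigma$, with equality when $\nu=0$ and the $\sigma_i$ are equal. For a fixed $z^0\in\mathcal Z$,
$$\langle z-z^0,\sigma g\rangle\le\kappa\min\{\sqrt m\,\|g\|_2,\ m\|g\|_\infty\}.$$
Taking the maximum over $z$ and then expectations bounds $w_\sigma$. ∎

**Lemma 10 (Volume lemma, formal).** Let $T\ge2\kappa k$ and $\bar L=2e^3L+1/T$. Then

1. $\mathbb P(Y>b)\le2\bar L/b$ for every $b>0$;
2. $\mathbb ER^2\le C\kappa^2km\Lambda^{5/2}$.

*Proof.* Arms with infinite gaps contribute nothing and are omitted. Let $\varphi_\rho(a)=\sup_{|y|\le\rho}\varphi(a+y)$. If $|a|\le3\sqrt\Lambda$, then $\varphi_\rho(a)\le e^3\varphi(a)$. Otherwise $\varphi_\rho(a)\le e^{-2\Lambda}\le T^{-2}$. Since $q([k])\le T$,
$$\sum_iq_i\,\mathbb E\varphi_\rho(\alpha_i-\nu_i)\le\bar L. \tag{2}$$

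*Part 1.* Let $\hat x=\max\{x\in[0,\rho]:Q(x)\ge bx\}$. The maximum exists because $Q$ is nondecreasing and right-continuous. If $Y>b$, then $\hat x>0$. Therefore, with $0/0=0$,
$$\mathbf 1[Y>b]\le\frac1b\sum_iq_i\frac{\mathbf 1[\Delta_i\le\hat x]}{\hat x}\quad\text{almost surely.} \tag{3}$$

Fix $i$, $\nu$, $\mu_{-i}$ and a sign, and set $\mu_i=\alpha_i\pm y$ with $y>0$, so that $\Delta_i=y$. As $y$ grows, the optimum does not change. Solutions that agree with it at $i$ keep their gaps, and all other gaps grow. Hence every $\Delta_j$ is nondecreasing in $y$, and $\hat x(y)$ is nonincreasing.

The set $\{y>0:y\le\hat x(y)\}$ is therefore empty or an interval with endpoints $0$ and $y^*\le\rho$. For $y\le y'$ in this interval, $\hat x(y)\ge\hat x(y')\ge y'$. Thus $\hat x\ge y^*$ on the interval, and
$$\int_0^\infty\frac{\mathbf 1[y\le\hat x(y)]}{\hat x(y)}\,dy\le1 .$$
On this range, the conditional density of $\mu_i$ is at most $\varphi_\rho(\alpha_i-\nu_i)$. Summing over the two signs and using (2) and (3) proves Part 1.

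*Part 2.* For every cluster $\mathcal C$, the weights of the other clusters sum to at least $R$. Hence
$$R^2\le\sum_{\mathcal C\ne\mathcal C'}y_{\mathcal C}y_{\mathcal C'}=2\sum_{i,j}q_iq_j\psi(\Delta_i)\psi(\Delta_j)\mathbf 1[\Delta_i<\Delta_j]. \tag{4}$$
For $s\in\{0,1\}$, let $\Delta_j^{i,s}$ be the gap of arm $j$ in the subfamily $\{z\in\mathcal Z:z_i=s\}$. It does not depend on $\mu_i$.

Suppose $\Delta_i<\Delta_j<\infty$. The optimum of each subfamily has gap at most $\Delta_i$, so it agrees with $z^*$ at $j$. Some solution differs from $z^*$ at $j$ and has gap $\Delta_j$. It belongs to one of the subfamilies, and its gap within that subfamily is at most $\Delta_j$. Thus $\min_s\Delta_j^{i,s}\le\Delta_j$. Since $\psi$ is nonincreasing,
$$\psi(\Delta_j)\mathbf 1[\Delta_i<\Delta_j]\le\psi(\Delta_j^{i,0})+\psi(\Delta_j^{i,1}).$$

We have $\int_0^\infty\psi\le\Lambda$ and $2\varphi\le1$, so $\mathbb E[\psi(\Delta_i)\mid\nu,\mu_{-i}]\le\Lambda$. Each subfamily has weighted width at most $w_\sigma$. Applying Lemma 1 and (2) to it gives
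$$\sum_jq_j\,\mathbb E\psi(\Delta_j^{i,s})\le2\Lambda(2e^3w_\sigma+1).$$
Substituting in (4) yields $\mathbb ER^2\le C\kappa k\Lambda^2(w_\sigma+1)$. Finally, $w_\sigma\le\kappa m\sqrt{2\Lambda}$ by Lemma 1. ∎

## C Proof of Theorem 6

Put $\eta=\eta_0/\log^2k$, where $\eta_0\le1/16$ is a small universal constant. The constant in the hypothesis $h\ge C\log^3k$ is chosen after $\eta_0$. We may therefore assume that both $k$ and $\eta h/\log k$ exceed any required constant. Until the last display, $c$ and $C$ do not depend on $\eta_0$.

**Step 1: the family.** Split the arms into $h$ groups of size $b$. Draw $\lceil e^{\eta h/2}\rceil$ independent solutions, each containing one uniform arm from every group. With positive probability, both of the following hold.

- **(P1)** Any two solutions are at Hamming distance at least $h$.
- **(P2)** For every set $\mathcal S$ of at most $\eta k/e^2$ arms, fewer than $k$ solutions contain $\eta h$ or more arms of $\mathcal S$.

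Indeed, by Hoeffding's inequality, two solutions agree in more than $h/2$ groups with probability at most $e^{-h/8}$. So (P1) fails with probability at most $4e^{\eta h-h/8}<1/2$.

For a fixed $\mathcal S$, the number of its arms in a random solution is a sum of independent Bernoulli variables with total mean at most $\eta h/e^2$. By the Chernoff bound, it reaches $\eta h$ with probability at most $e^{-\eta h}$. So (P2) fails with probability at most $2^k(2e^{-\eta h/2})^k<1/2$.

Fix such a family. Write $V(x)=\max_z\langle z,x\rangle$ and $w=w(\mathcal Z)=L$. Sudakov's inequality and the bound $w\le\sqrt{2h\log|\mathcal Z|}$ give $c\eta h^2\le w^2\le h^2$. Set $n=\lfloor w^2/(40h\log k)\rfloor\ge1$. Then
$$40\log k\le\frac{w^2}{hn}\le80\log k. \tag{5}$$
Assume for a contradiction that some algorithm has error at most $1/8$ and $\mathbb E\tau\le\eta kn/(8e^2)$.

**Step 2: exact queries.** Reveal the first $n-1$ rewards of every arm in advance. Then $\mu=\zeta+\gamma$, where $\zeta$ is the posterior mean and $\gamma\sim N(0,I_k/n)$ is independent of the revealed rewards. When an arm is pulled for the $n$th time, reveal $\gamma_i$. Its remaining rewards can then be simulated with independent noise. Let $\mathcal G$ contain the initial rewards, this noise and the algorithm's seed.

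Stop with an arbitrary answer if more than $\eta k/e^2$ coordinates would be revealed. By Markov's inequality, this happens with probability at most $1/8$. We obtain a procedure that, given $\mathcal G$, adaptively reads a set $\mathcal S$ of at most $\eta k/e^2$ coordinates of $\gamma$. Its answer $J$ is correct with probability at least $3/4$.

Let $\gamma^\circ$ be a copy of $\gamma$ independent of $(\mathcal G,\gamma)$. Let $\gamma'$ equal $\gamma$ on $\mathcal S$ and $\gamma^\circ$ elsewhere. Define
$$\mu'=\zeta+\gamma',\qquad\mu^\circ=\zeta+\gamma^\circ,\qquad z^\circ=z^*(\mu^\circ).$$
Given the transcript, the unread coordinates retain their original law. Hence $(J,\mu')$ has the law of $(J,\mu)$, and
$$\mathbb P(J=z^*(\mu'))\ge3/4. \tag{6}$$
Both $\mu'$ and $\mu^\circ$ are standard Gaussian. We will derive incompatible bounds on the mean of
$$D=V(\mu')-\langle z^\circ,\mu'\rangle\ge0 .$$

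**Step 3: $z^\circ$ avoids short lists.** Let $\mathcal B$ consist of $J$ and the solutions with at least $\eta h$ arms in $\mathcal S$. By (P2), $|\mathcal B|\le k$. Also, $\mathcal B$ is independent of $\gamma^\circ$.

Given $\mu^\circ$, the vector $\gamma^\circ$ is Gaussian with mean $\mu^\circ/n$ and covariance $(n^{-1}-n^{-2})I_k$. Thus $\langle z^\circ,\gamma^\circ\rangle$ equals $V(\mu^\circ)/n$ plus an independent centered Gaussian of variance $h(n^{-1}-n^{-2})$. Since $V$ is $\sqrt h$-Lipschitz, this sum has mean $w/n$ and is sub-Gaussian with variance proxy $h/n$.

By (5), $\langle z^\circ,\gamma^\circ\rangle\le w/(2n)$ has probability at most $k^{-5}$. For each $z\in\mathcal B$, the event $\langle z,\gamma^\circ\rangle>w/(2n)$ also has conditional probability at most $k^{-5}$. Therefore
$$\mathbb P(z^\circ\in\mathcal B)\le(k+1)k^{-5}\le k^{-3}. \tag{7}$$

**Step 4: an upper bound on $\mathbb ED$.** Order the solutions as $z_{(1)},z_{(2)},\dots$ by decreasing $\langle z,\zeta\rangle$, and let $\iota$ be the rank of $z^\circ$. By (P1) and Sudakov's inequality for the first $j$ solutions,
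$$\mathbb E[V(\mu^\circ)\mid\zeta]\ge\langle z_{(j)},\zeta\rangle+c\sqrt{(h/n)\log j}\qquad\text{for every }j .$$
Substitute $j=\iota$ and take expectations. Since $\mathbb E[V(\mu^\circ)-\langle z^\circ,\zeta\rangle]=\mathbb E\langle z^\circ,\gamma^\circ\rangle=w/n$, (5) gives
$$\mathbb E\sqrt{\log\iota}\le C\sqrt{\log k}. \tag{8}$$

Because $\mathbb EV(\mu')=\mathbb EV(\mu^\circ)$,
$$\mathbb ED=\mathbb E\sum_{i\in\mathcal S}z_i^\circ(\gamma_i^\circ-\gamma_i)=\mathbb E\sum_{i\in\mathcal S}z_i^\circ\gamma_i^\circ. \tag{9}$$
The second equality holds because $z_i^\circ\mathbf 1[i\in\mathcal S]$ is a function of $(\mathcal G,\gamma^\circ,\gamma_{-i})$.

Given $(\mathcal G,\gamma)$, let $G_j$ be $\sum_{i\in\mathcal S}z_{(j),i}\gamma_i^\circ$ divided by its standard deviation, with $G_j=0$ if that deviation is zero. Put $\Gamma=\sum_j(G_j-2\sqrt{\log j})^+$. Then
$$\mathbb E\Gamma\le\sum_j\varphi(2\sqrt{\log j})<1 .$$
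If $z^\circ\notin\mathcal B$, the last sum in (9) is at most $\sqrt{\eta h/n}\,(2\sqrt{\log\iota}+\Gamma)$. If $z^\circ\in\mathcal B$, its square is at most $\sum_{z\in\mathcal B}(\sum_{i\in\mathcal S}z_i\gamma_i^\circ)^2$, which has mean at most $kh/n$. By (7) and Cauchy–Schwarz, this second case contributes at most $k^{-1}\sqrt{h/n}$. Using (8) and then (5),
$$\mathbb ED\le\sqrt{\frac hn}\Big(C\sqrt{\eta\log k}+\frac1k\Big)\le C\frac hw\Big(\sqrt{\eta_0}+\frac{\sqrt{\log k}}k\Big). \tag{10}$$

**Step 5: a lower bound on $\mathbb ED$.** Let $D_*$ be the gap of the second best solution under $\mu'$. Fix $x>0$, put $s=x^2/h$, and let $g'$ be an independent standard Gaussian vector. The quantity
$$\mathbb E[V(\mu'+\sqrt s\,g')\mid\mu']-V(\mu')$$
is nonnegative and has mean $(\sqrt{1+s}-1)w\le x^2w/(2h)$. If $D_*\le x$, keeping only the two best solutions and using (P1) shows that it is at least $x\,\mathbb E(g'_1-1)^+\ge0.08x$. Hence $\mathbb P(D_*\le x)\le7xw/h$.

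Take $x=h/(28w)$. By (6) and (7), with probability at least $3/4-k^{-3}-1/4\ge1/4$, we have both $z^\circ\ne J=z^*(\mu')$ and $D_*>x$. On this event $D>x$. Thus $\mathbb ED\ge h/(112w)$, which contradicts (10) for small $\eta_0$ and large $k$.

We conclude that
$$N(1/8)\ge\frac{\eta kn}{8e^2}\ge c\,\frac{kh}{\log^5k}.$$
Since $m\le2h$, the theorem follows. ∎

## D Proof of Theorem 7

If $t_0>T$, the bound is immediate because $t_0\le C\kappa^2km\Lambda^2$. Assume $t_0\le T$, so that Lemma 10 applies. Phase $r$ is executed only if $t_r\le T$, which gives $\tau\le T$.

For an executed phase $r$, define the average challenger
$$\bar z_r=\frac1{q(\mathcal A_{r+1})}\sum_{i\in\mathcal A_{r+1}}q_i\hat z_r^{(i)},$$
with $\bar z_r=\hat z_r$ if $\mathcal A_{r+1}$ is empty. Let $a_i=\sigma_i/q_i\le1$. At the end of phase $r$, every $i\in\mathcal A_r$ satisfies $a_iS_i=n_r(\hat\mu_i-\mu_i)$. We call the phase **accurate** if, at that time,
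$$\sum_{i=1}^k(u_i-z_i^*)a_iS_i\le n_r\epsilon_r\qquad\text{for }u\in\{\hat z_r,\bar z_r\}. \tag{11}$$

The next two lemmas are deterministic.

**Lemma 11.** If phases $0,\dots,r$ are accurate, then $z^*\in\mathcal Z_{r+1}$ and $q(\mathcal A_{r+1})\le2Q(6\epsilon_r)$.

*Proof.* By induction, $z^*\in\mathcal Z_r$. For both choices of $u$, the vector $u-z^*$ is then supported on $\mathcal A_r$, and (11) becomes
$$\langle u-z^*,\hat\mu\rangle+\mathrm{gap}(u)\le\epsilon_r .$$
For $u=\hat z_r$, both terms are nonnegative, so each is at most $\epsilon_r$. If $z^*$ and $\hat z_r$ differ at $i$, then $\hat\Delta_i\le\langle\hat z_r-z^*,\hat\mu\rangle\le\epsilon_r$, and $i$ stays active. Hence $z^*\in\mathcal Z_{r+1}$.

Suppose $\mathcal A_{r+1}$ is nonempty. For $u=\bar z_r$, we obtain
$$\mathrm{gap}(\bar z_r)\le\epsilon_r+\langle z^*-\bar z_r,\hat\mu\rangle\le\epsilon_r+\langle\hat z_r-\bar z_r,\hat\mu\rangle\le2\epsilon_r .$$
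One of $\hat z_r$ and $\hat z_r^{(i)}$ differs from $z^*$ at $i$, so $\Delta_i\le\mathrm{gap}(\hat z_r)+\mathrm{gap}(\hat z_r^{(i)})$. The $q$-weighted average of $\Delta_i$ over $\mathcal A_{r+1}$ is therefore at most $3\epsilon_r$. By Markov's inequality, at least half of the weight has $\Delta_i\le6\epsilon_r$. ∎

**Lemma 12.** There is a universal $C_1\ge12$ such that, if phases $0,\dots,r$ are accurate, then
$$t_{r+1}\le B:=C_1\big(t_0+\Lambda R^2+Y^{4/3}T^{1/3}\big).$$

*Proof.* Write $t=t_{r+1}$. Since $c_{p+1}\le2c_p$ for every $p$, we have $c_1\le2t_0$ and $t\le3t_r\le3T$.

For $1\le p\le r$, put $x_p=6\min(\epsilon_0,\epsilon_p)\le\rho$. Lemma 11 and the inclusion $\mathcal A_{p+1}\subseteq\mathcal A_1$ give
$$c_{p+1}\le4n_pQ(x_p).$$
The definitions also give
$$n_px_p\le42\sqrt{t\beta_p},\qquad\beta_p\le\Lambda,\qquad n_p\le T .$$
Write $Q=Q^*+Q'$, where $Q^*$ counts the arms of $\mathcal C^*$ and $Q'$ counts the rest. We split the indices $p$ into two cases.

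*Case 1: $Q^*(x_p)\le Q'(x_p)$.* Here $c_{p+1}\le8n_pQ'(x_p)$. If $\Delta_i\le x_p$, then
$$n_p\le\min\{T,\ 42\sqrt{t\Lambda}/\Delta_i\}\le42\sqrt{t\Lambda}\,\psi(\Delta_i).$$
The $n_p$ double, so their sum over such $p$ is at most twice this bound. The terms $c_{p+1}$ in Case 1 therefore total at most $672\sqrt{t\Lambda}\,R$.

*Case 2: $Q^*(x_p)>Q'(x_p)$.* Here $q(\mathcal C^*)=Q^*(x_p)\le Yx_p$. Put $b_p=n_pq(\mathcal C^*)$, so that $b_p\le42Y\sqrt{t\beta_p}$. We also have $c_{p+1}\le2c_p=2eTe^{-\beta_p}$. Hence
$$c_{p+1}\le\min\Big\{8b_p,\ 2eT\exp\Big(-\frac{b_p^2}{42^2Y^2t}\Big)\Big\}.$$
Let $\ell=\log(16eT/t)\ge1$. The $b_p$ double, so the terms with $b_p\le42Y\sqrt{t\ell}$ total at most $672Y\sqrt{t\ell}$. The remaining terms total at most
$$2eT\sum_{j\ge0}e^{-4^j\ell}\le4eTe^{-\ell}=t/4 .$$

Combining the two cases,
$$t\le3t_0+672\sqrt{t\Lambda}\,R+672Y\sqrt{t\ell}+t/4 .$$
One of the first three terms is at least $t/4$. So $t\le12t_0$, or $t\le C\Lambda R^2$, or $t\le CY^2\ell$. In the last case, $\ell\le\sqrt{16eT/t}$ gives $t\le CY^{4/3}T^{1/3}$. ∎

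Let $\bar\tau=\min(B,T)$, which is a function of $\mu$ alone. By Part 1 of Lemma 10,
$$\mathbb E\min(T,Y^{4/3}T^{1/3})=\int_0^T\mathbb P\big(Y>s^{3/4}T^{-1/4}\big)\,ds\le8\bar L\sqrt T .$$
Together with Part 2, this gives
$$\mathbb E\bar\tau\le C\big(L\sqrt T+\kappa^2km\Lambda^4\big). \tag{12}$$

**Lemma 13.** There is an event $\mathcal X$ on which every executed phase is accurate, and
$$T\cdot\mathbb P(\mathcal X^c)\le k+2+\mathbb E\bar\tau+\mathbb E\tau/10 .$$

*Proof.* Fix $z^0\in\mathcal Z$. The left side of (11) equals $D_1(u)+D_2(u)+D_3$, where
$$D_1(u)=\sum_i(u_i-z_i^0)a_iU_i,\qquad D_2(u)=\sum_i(u_i-z_i^0)a_i\sigma_ig_i,$$
$$D_3=\sum_i(z_i^0-z_i^*)a_iS_i .$$
The vectors $u-z^0$ and $z^0-z^*$ have entries in $[-1,1]$ and $\ell_1$ norm at most $m$.

Both choices of $u$ are determined by the history. By Lemma 5, given $\nu$ and the history at the end of phase $r$, the variable $D_1(u)$ is a centered Gaussian with variance at most $t_r+\kappa^2m\le2t_r$. In phase 0, its variance is also at most $m(2\kappa n_0+\kappa^2)\le3\kappa mn_0$.

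Given $(\nu,\mu)$, the process $D_3$ is a martingale with Gaussian increments of variance at most one. At the end of phase 0, it is a centered Gaussian with variance at most $2\kappa mn_0$.

Let $\mathcal X$ be the intersection of the following four events.

1. $\|g\|_\infty\le\sqrt{2\Lambda}$. This fails with probability at most $2ke^{-\Lambda}\le k/T$.

2. At the end of phase 0, $D_1(u)\le\sqrt{6\kappa mn_0\Lambda}$ for both $u$, and $D_3\le\sqrt{4\kappa mn_0\Lambda}$. This fails with probability at most $3e^{-\Lambda}\le2/T$.

3. At the end of every executed phase $r\ge1$, $D_1(u)\le4\sqrt{t_r\beta_r}$ for both $u$. The conditional failure probability in phase $r$ is at most $2e^{-4\beta_r}\le2e^{-4}c_r/T$. The $c_r$ of these phases sum to at most $2\tau$, so the event fails with probability at most $\mathbb E\tau/(10T)$.

4. For every $s\in\{t_0,2t_0,4t_0,\dots\}$ with $s\le\bar\tau$, we have $D_3\le2\sqrt{s\log(eT/s)}$ at all times up to $\min(2s,\tau)$. Given $(\nu,\mu)$, the maximal inequality bounds the failure probability for one $s$ by $s/(eT)$. The event therefore fails with probability at most $\mathbb E\bar\tau/T$.

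These bounds sum to the stated probability. It remains to check accuracy on $\mathcal X$. Event 1 gives
$$D_2(u)\le\kappa m\sqrt{2\Lambda}\le\min\{\sqrt{2\kappa mn_0\Lambda},\ \sqrt{t_0}\}.$$
In phase 0, the three terms thus sum to at most $6\sqrt{\kappa mn_0\Lambda}\le n_0\epsilon_0$, by the choice of $n_0$.

Now suppose that phase $r\ge1$ is executed and all earlier phases are accurate. Lemma 12 gives $t_r\le\bar\tau$. Apply Event 4 with the $s$ that satisfies $s\le t_r<2s$. The function $s\log(eT/s)$ increases on $(0,T]$, and $c_r\le t_r$, so $D_3\le2\sqrt{t_r\beta_r}$. Since $\beta_r\ge1$,
$$D_1(u)+D_2(u)+D_3\le(4+1+2)\sqrt{t_r\beta_r}=n_r\epsilon_r .$$
Thus phase $r$ is accurate. ∎

**Completing the proof.** On $\mathcal X$, Lemma 12 gives $\tau\le\bar\tau$. Hence $\mathbb E\tau\le\mathbb E\bar\tau+T\cdot\mathbb P(\mathcal X^c)$, and Lemma 13 yields
$$\mathbb E\tau\le\tfrac{10}9\,(2\mathbb E\bar\tau+k+2).$$

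Suppose that $\mathcal X$ holds and $B\le T$, and let $r$ be the last executed phase. Lemma 12 gives $t_{r+1}\le T$, so the algorithm stopped because $\mathcal A_{r+1}$ was empty. Then $\mathcal Z_{r+1}=\{\hat z_r\}$, and Lemma 11 gives $\hat z_r=z^*$. Therefore
$$T\cdot\mathrm{PoE}(\pi;\mathbf H)\le T\cdot\mathbb P(\mathcal X^c)+T\cdot\mathbb P(B>T)\le k+2+2\mathbb E\bar\tau+\mathbb E\tau/10 .$$
The last two displays and (12) prove Theorem 7. ∎
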